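# The cost of linearization in matrix recovery from distance measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared distance from a moving point to a known anchor combines a bilinear and a quadratic measurement of the matrix of trajectory coefficients. Pacholska, Adam, Scholefield and Vetterli recover this matrix by treating the quadratic term as an independent unknown. We ask whether any other method can recover every trajectory from fewer measurements.

For random measurements and any analytic trajectory model containing the constants, we compute exactly how many measurements linearization wastes. The number can be quadratic in the dimension $K$ of the model. For polynomial and bandlimited trajectories in $\mathbb R^D$, $D\ge2$, it is zero: with fewer than $(D+2)K-1$ measurements at random times, there are almost surely two trajectories with the same data.

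For these two models we then classify all designs with distinct times that determine every trajectory. Apart from those solved by linearization there is exactly one family, and it is solved by one further quadratic equation. It contains explicit schedules with $(D+1)K$ measurements, the fewest possible. The classification gives a polynomial-time test, whereas the same question is coNP-hard once simultaneous measurements are allowed.

## 1 Introduction

A quadratic system becomes linear when its quadratic part is declared to be a new unknown. The new system is easy to solve, but it has forgotten a constraint, so one expects it to need more equations than the original.

Continuous localisation is a clean example. A device follows a trajectory with $DK$ unknown coefficients and measures its distance to one anchor at a time. For polynomial and bandlimited trajectories, Pacholska et al. [1, 2] show that the linearized system determines the trajectory from $(D+2)K-1$ measurements at random times, provided they are shared well enough among the anchors. Their converse concerns only the linear system. It leaves open whether the forgotten constraint could replace some of the $2K-1$ extra measurements in a guarantee that covers every trajectory.

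The closest general results come from affine phase retrieval. Huang and Xu [3] study norms of arbitrary affine maps. In our notation, they prove that $(D+1)K$ measurements are necessary and that $2DK$ generic ones suffice. They attain the lower bound by repeating each linear map $D+1$ times, which here means measuring to $D+1$ anchors at once. Gao, Sun, Wang and Xu [4] obtained the bounds $3K$ and $4K-1$ for signals in $\mathbb C^K$, corresponding to $D=2$. Several references per linear measurement are also studied in [5]. For general analytic models with $DK$ parameters, $2DK+1$ random measurements suffice [6, 7].

These results do not decide what happens between $(D+1)K$ and $(D+2)K-1$. Counting dimensions does not decide it either, because an ambiguity must be real. In ordinary phase retrieval, the lower bound suggested by such a count is false [8].

Section 2 sets up the problem. In Section 3 we treat random times and arbitrary anchors, and express the cost of linearization as the codimension of one space of products in another. It follows that the recovery conditions of [1, 2] are necessary for every method. It also follows that in the plane the threshold for random designs is $4K-1$, whatever the model.

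In Section 4 we drop the randomness and classify the designs that recover every polynomial or bandlimited trajectory. We use the classification to construct minimal schedules in which no two measurements are simultaneous. Finally, we show that simultaneous measurements make the classification computationally hard.

## 2 Problem statement

Let $f_0,\dots,f_{K-1}$ be a basis of a space $\mathcal F$ of real functions on an open interval $\mathcal I$. A *trajectory* is an element $r=Cf\in\mathcal F^D$, where $C\in\mathbb R^{D\times K}$. A *design* is a list of times and anchors $(t_n,a_n)\in\mathcal I\times\mathbb R^D$, $n=0,\dots,N-1$. Anchors may repeat. We observe $d_n=\|a_n-r(t_n)\|$ without noise, or equivalently

$$b_n:=\tfrac12\left(\|a_n\|^2-d_n^2\right)=a_n^\top Cf(t_n)-\tfrac12 f(t_n)^\top Lf(t_n),\qquad L=C^\top C .$$

Let $\mathcal Q$ be the span of the products $f_if_j$, and put $Q=\dim\mathcal Q$. Forgetting that $L=C^\top C$ gives the linear system

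$$b_n=a_n^\top r(t_n)-\ell(t_n),\qquad (r,\ell)\in V:=\mathcal F^D\times\mathcal Q. \tag{1}$$

Its kernel is

$$\mathcal N=\{(u,w)\in V:\ w(t_n)=a_n^\top u(t_n)\text{ for all }n\}.$$

We call the design *linearly solvable* if (1) determines $r$, that is, if $u=0$ for every $(u,w)\in\mathcal N$. We call it *injective* if different trajectories always give different distances. Injectivity is exactly what is needed for some method to recover every trajectory.

The two notions are linked by the polarization identity, as usual in phase retrieval (see [3, Theorem 3.1]). Write $u^\top\mathcal F^D=\{u^\top v: v\in\mathcal F^D\}\subset\mathcal Q$.

**Lemma 1** (Ambiguous pairs). *A design fails to be injective if and only if some $(u,w)\in\mathcal N$ has $u\neq0$ and $w\in u^\top\mathcal F^D$.*

*Proof.* Any two different trajectories have the form $v\pm u$ with $u\ne0$, and

$$\|v+u-a\|^2-\|v-u-a\|^2=4\,u^\top(v-a).$$

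So they give the same distances exactly when $(u,u^\top v)\in\mathcal N$. ∎

### 2.1 General Assumptions

Throughout, $D\ge2$ and $K\ge2$. The functions in $\mathcal F$ are real analytic and include the constants, so $\mathcal F\subset\mathcal Q$. By *random times* we mean that $(t_0,\dots,t_{N-1})$ has a density on $\mathcal I^N$.

Two models receive special attention. The *polynomial model* consists of the polynomials of degree less than $K$. The *bandlimited model*, for odd $K$, consists of the trigonometric polynomials of degree at most $(K-1)/2$ on $(-\pi,\pi)$. In both, $Q=2K-1$.

## 3 Random Sampling Times

Lemma 1 suggests comparing $Q$ with

$$\rho=\max_{u\in\mathcal F^D}\ \dim\left(u^\top\mathcal F^D\right)\le Q .$$

We also need a condition that prevents the measurements from concentrating on a point, a line or a plane.

**Definition** (Spread anchors). The list $a_0,\dots,a_{N-1}$ is *spread* if, for every affine subspace $A\subset\mathbb R^D$ of dimension $j$ with $0\le j\le D-1$, at least $(D-j)K$ indices $n$ have $a_n\notin A$.

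**Theorem 1** (Cost of Linearization). *In (a)–(d), fix any list of $N$ anchors and take random times.*

- *(a) If the anchors are not spread, the design is not injective, whatever the times.*
- *(b) If they are spread, the design is linearly solvable with probability one when $N\ge DK+Q$, and with probability zero otherwise.*
- *(c) If they are spread and $N\ge DK+\rho$, the design is injective with probability one.*
- *(d) If $\rho=Q$ and $N<DK+\rho$, the design is injective with probability zero.*
- *(e) For every model, if $N<DK+\rho$, the designs that are not injective contain a non-empty open subset of $(\mathcal I\times\mathbb R^D)^N$.*

Almost every list of $N>DK$ anchors is spread, because a $j$-dimensional affine subspace then contains at most $j+1$ of them. Hence the least $N$ for which almost every design is injective is $DK+\rho$, while for linear solvability it is $DK+Q$. **The cost of linearization is therefore exactly $Q-\rho$.**

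The proof uses two lemmas, which we prove in Section 3.1. A *cone* is a set closed under multiplication by positive scalars.

**Lemma 2** (Avoiding a cone). *Let the anchors be spread, and let $Z\subset V$ be a semialgebraic cone of dimension at most $N$. For random times, $\mathcal N\cap Z\subset\{0\}$ with probability one.*

**Lemma 3** (Pencils). *For all $f,g\in\mathcal F$ we have $\dim(f\mathcal F+g\mathcal F)\le 2K-1$, and equality holds for some pair. For such a pair, the only solutions $\tilde f,\tilde g\in\mathcal F$ of $f\tilde g=g\tilde f$ are the scalar multiples of $(f,g)$.*

*Proof of Theorem 1.* For an affine subspace $A$ of dimension $j\le D-1$, let

$$V_A=\{(u,w)\in V:\ w=a^\top u\text{ identically, for every }a\in A\}.$$

Fix $a_*\in A$. The elements of $V_A$ are the pairs $(u,a_*^\top u)$ in which $u$ takes values orthogonal to the directions of $A$. Therefore

$$\dim V_A=(D-j)K. \tag{2}$$

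(a) Suppose that fewer than $(D-j)K$ indices have $a_n\notin A$. The equations with $a_n\in A$ hold on all of $V_A$. By (2), $\mathcal N$ contains some $(u,a_*^\top u)$ with $u\neq0$. The constant $a_*$ is a trajectory, so Lemma 1 applies.

(c) The set $Z=\{(u,u^\top v):u,v\in\mathcal F^D,\ u\ne0\}$ is a semialgebraic cone. Its fibres over $u$ have dimension at most $\rho$, so $\dim Z\le DK+\rho\le N$. Now apply Lemmas 2 and 1.

(b) If $N\ge DK+Q$, apply Lemma 2 to $Z=V$.

Suppose instead that $N<DK+Q$. Adding measurements keeps the anchors spread and can only shrink $\mathcal N$. By Fubini's theorem we may therefore assume that $N=DK+Q-1$. Then $\mathcal N\neq\{0\}$ for all times. Lemma 2, applied to $Z=\{0\}\times\mathcal Q$, shows that almost surely every non-zero element of $\mathcal N$ has $u\neq0$.

(d) By (a), we may assume that the anchors are spread. As in (b), we may assume that $N=DK+Q-1$, so that $\mathcal N\ne\{0\}$. This time we apply Lemma 2 to the pairs for which we *cannot* promise an ambiguity:

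$$Z=\{(u,w)\in V:\ u^\top\mathcal F^D\neq\mathcal Q\}.$$

This cone is defined by the vanishing of minors, and it is not all of $V$ because $\rho=Q$. Hence $\dim Z\le N$. Almost surely, then, every non-zero $(u,w)\in\mathcal N$ satisfies $u^\top\mathcal F^D=\mathcal Q$. In particular $u\neq0$ and $w\in u^\top\mathcal F^D$, and Lemma 1 applies.

(e) Choose $u=(u_1,\dots,u_D)$ with $\dim(u^\top\mathcal F^D)=\rho$ and $\dim(u_1\mathcal F+u_2\mathcal F)=2K-1$. This is possible because both conditions define non-empty Zariski open sets.

For a measurement $(t,a)$, put $G_{t,a}(\tilde u,\tilde v)=\tilde u(t)^\top(\tilde v(t)-a)$. If $a\perp u(t)$, this function vanishes at $(u,0)$, and its derivative there is

$$(\dot u,\dot v)\mapsto u(t)^\top\dot v(t)-a^\top\dot u(t). \tag{3}$$

We compute the common kernel of the functionals (3) over all $t$ and all $a\perp u(t)$. Taking $a=0$ gives $u^\top\dot v=0$, which defines a space of dimension $DK-\rho$. The remaining conditions say that $\dot u(t)$ is a multiple of $u(t)$ for every $t$.

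In particular $u_1\dot u_2=u_2\dot u_1$, so Lemma 3 gives $(\dot u_1,\dot u_2)=\lambda(u_1,u_2)$ for a constant $\lambda$. The identities $u_1\dot u_i=u_i\dot u_1$ then give $\dot u=\lambda u$. Thus the common kernel has dimension $DK-\rho+1$, and the functionals (3) span a space of dimension $DK+\rho-1\ge N$.

Choose $N$ measurements whose functionals are independent. By the implicit function theorem, for every nearby design the equations $G_{t_n,a_n}=0$ have a solution $(\tilde u,\tilde v)$ near $(u,0)$. Then $\tilde u\neq0$, and the trajectories $\tilde v\pm\tilde u$ give the same distances. ∎

### 3.1 Technical proofs

The first proof is an incidence dimension count in the tradition of [6, 7, 9]. The additional point is that the anchors are fixed, so a measurement can vanish identically on part of $Z$. We use the standard dimension theory of semialgebraic sets, including their decomposition into finitely many smooth manifolds [10, Chapter 2].

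*Proof of Lemma 2.* For $z=(u,w)\in V$, write $\psi_n(z)=w-a_n^\top u$, an analytic function on $\mathcal I$. For $S\subset\{0,\dots,N-1\}$, let $Z_S$ be the set of non-zero $z\in Z$ for which $\psi_n(z)$ vanishes identically exactly when $n\in S$. These semialgebraic cones partition $Z\setminus\{0\}$. Fix $S$ with $Z_S\neq\emptyset$, and put $m=N-|S|$.

We claim that $\dim Z_S\le m$. For $S=\emptyset$ this is the hypothesis. Otherwise, let $A$ be the affine hull of $\{a_n:n\in S\}$, and let $j$ be its dimension. Every $(u,w)\in Z_S$ satisfies $w=a^\top u$ for all $a\in A$. Since $(u,w)\neq0$, we have $j\le D-1$. By (2) and the spread condition,

$$\dim Z_S\le(D-j)K\le\#\{n:a_n\notin A\}\le m .$$

It follows that the intersection of $Z_S$ with a unit sphere of $V$ is a finite union of smooth manifolds $M$ of dimension less than $m$.

Suppose that $z\in M\cap\mathcal N$. For each $n\notin S$, the function $\psi_n(z)$ vanishes at $t_n$ to some finite order $k_n\ge1$. For fixed $M$ and fixed orders $(k_n)$, consider the set of $(z,(t_n)_{n\notin S})\in M\times\mathcal I^m$ with

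$$\psi_n(z)^{(k_n-1)}(t_n)=0,\qquad \psi_n(z)^{(k_n)}(t_n)\neq0\qquad\text{for all } n\notin S .$$

By the implicit function theorem, these equations locally determine the $t_n$ as smooth functions of $z$. The set is therefore a manifold of dimension less than $m$, and its projection to $\mathcal I^m$ has measure zero. There are only countably many choices of $S$, $M$ and $(k_n)$, which proves the lemma. ∎

*Proof of Lemma 3.* The map $(\tilde f,\tilde g)\mapsto f\tilde g-g\tilde f$ from $\mathcal F^2$ onto $f\mathcal F+g\mathcal F$ has $(f,g)$ in its kernel. This gives the bound, and also the last assertion.

To attain the bound, fix a point of $\mathcal I$. The non-zero elements of $\mathcal F$ vanish there to exactly $K$ different orders $o_0<\dots<o_{K-1}$. Take $f$ of order $o_0$ and $g$ of order $o_{K-1}$. Then $f\mathcal F+g\mathcal F$ contains functions of the $2K-1$ different orders

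$$o_0+o_0<\dots<o_0+o_{K-1}<o_1+o_{K-1}<\dots<o_{K-1}+o_{K-1},$$

and these functions are linearly independent. ∎

### 3.2 Application: Continuous Localisation

Lemma 3 gives $2K-1\le\rho\le Q$. In the polynomial and bandlimited models we therefore have $\rho=Q=2K-1$, and Theorem 1 becomes a zero–one law.

**Corollary 1** (Linearization is lossless). *Consider the polynomial or bandlimited model, with any anchors and random times. If the anchors are spread and $N\ge(D+2)K-1$, the design is almost surely linearly solvable. In every other case it is almost surely not injective.*

Let us compare this with [1, Corollary 2]. There, every $D+1$ of the distinct anchors are affinely independent, and anchor $m$ is used $k_m$ times. For such anchors and $N\ge(D+1)K$, being spread means that

$$|S|K+\sum_{m\notin S}k_m\ge(D+1)K\qquad\text{for every set } S \text{ of anchors}.$$

The minimum of the left-hand side over $S$ is $\sum_m\min(k_m,K)$. So the two conditions of [1, 2],

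$$N\ge(D+2)K-1\qquad\text{and}\qquad\sum_m\min(k_m,K)\ge(D+1)K,$$

are necessary for *any* method that recovers every trajectory from random times. Corollary 1 also covers anchors in special position, such as several anchors on one ceiling.

Other models can behave very differently.

**Corollary 2** (The plane). *For $D=2$ and every model, almost every design is injective if and only if $N\ge4K-1$. The cost of linearization is $Q-2K+1$.*

*Proof.* Lemma 3 says that $\rho=2K-1$ when $D=2$. ∎

The number $Q-2K+1$ is what Bachoc, Couvreur and Zémor [11] call the combinatorial genus of $\mathcal F$.

For an extreme example, take $f_k(t)=t^{2^k-1}$ and $D\le K$. The products $f_if_j$ with $i\le j$ are independent, so $\mathcal Q$ is the symmetric square of $\mathcal F$. The quotient $\mathcal Q/u^\top\mathcal F^D$ is then the symmetric square of $\mathcal F/\operatorname{span}(u_1,\dots,u_D)$. Hence the cost of linearization is $\binom{K-D+1}{2}$.

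## 4 Arbitrary Sampling Times

Corollary 1 leaves room for exceptional times, and a system that chooses its own schedule is free to use them. We now find all of them, for the polynomial and bandlimited models.

The two models can be treated together. Put $\delta=K-1$, and let $P_j$ be the space of real homogeneous polynomials, or *forms*, of degree $j$ in $X,Y$. We evaluate forms along a curve $\xi(t)$:

| Model | $\xi(t)$ | Form $q\in P_\delta$ with $q(\xi(t))=1$ |
|---|---|---|
| polynomial | $(t,1)$ | $Y^\delta$ |
| bandlimited | $(\sin\frac t2,\cos\frac t2)$ | $(X^2+Y^2)^{\delta/2}$ |

This identifies $\mathcal F$ with $P_\delta$ and $\mathcal Q$ with $P_{2\delta}$. We write $p(t)$ for $p(\xi(t))$. Distinct times give distinct points of the projective line.

Divisibility and roots always refer to forms, so roots may be complex or at infinity. We write $\gcd(u)$ for the greatest common divisor of the entries of $u$. Two vectors of forms are *proportional* if all their $2\times2$ minors vanish identically.

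For $z=(u,w)\in P_j^D\times P_{j+\delta}$, let $\psi_n(z)$ be the form $w-q\,a_n^\top u$. Then $\psi_n(\phi z)=\phi\,\psi_n(z)$ for every form $\phi$. The kernel $\mathcal N$ consists of the $z\in V$ with $\psi_n(z)(t_n)=0$ for all $n$.

**Theorem 2** (Classification of Injective Designs). *In the polynomial or bandlimited model, a design with distinct times is injective if and only if one of the following holds.*

- *(i) $\mathcal N=\{0\}$.*
- *(ii) $\mathcal N=\{\phi\cdot(u_0,w_0):\phi\in P_e\}$ for some $0\le e<\delta$, some non-zero $u_0\in P_{\delta-e}^D$ and some $w_0\in P_{2\delta-e}$, where $\gcd(u_0)$ does not divide $w_0$.*

*In case (ii), the trajectory is obtained from the linear system (1) and one quadratic equation for $\phi$.*

We need three lemmas, proved in Section 4.1. The first and third are elementary forms of Bézout's identity and Bertini's theorem. The second is where the distinctness of the times matters most.

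**Lemma 4** (Divisibility). *Let $u\in P_\delta^D$ be non-zero, and let $w\in P_{2\delta}$. Then $w\in u^\top P_\delta^D$ if and only if $\gcd(u)$ divides $w$.*

**Lemma 5** (A common root). *Let the times be distinct. If a non-zero complex linear form divides $u$ for every $(u,w)\in\mathcal N$, then any two elements of $\mathcal N$ are proportional.*

**Lemma 6** (A coprime element). *Let $U\subset P_\delta^D$ be a real subspace containing two elements that are not proportional. If the elements of $U$ have no common root, then some $u\in U$ has $\gcd(u)=1$.*

*Proof of Theorem 2.* By Lemmas 1 and 4, a design is injective exactly when

$$\gcd(u)\nmid w\qquad\text{for every }(u,w)\in\mathcal N\text{ with }u\neq0. \tag{4}$$

Since $\gcd(\phi u_0)=\phi\gcd(u_0)$, each of (i) and (ii) implies (4). For the converse, suppose that the design is injective and that $\mathcal N\neq\{0\}$.

First, we have

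$$N\ge(D+1)K. \tag{5}$$

This is the bound of [3, Corollary 3.2], and we recall the argument. Choose $v$ with $v(t_n)=a_n$ for $n<\min(N,K)$. If (5) failed, fewer than $DK$ of the equations $u(t_n)^\top(v(t_n)-a_n)=0$ would remain. They would have a solution $u\neq0$, contradicting injectivity.

As $D\geq2$, (5) gives $N>3\delta$. In particular, a non-zero $w\in P_{2\delta}$ cannot vanish at all the times, so every non-zero element of $\mathcal N$ has $u\ne0$.

Second, all the vectors $u$ that occur in $\mathcal N$ are proportional. If they were not, Lemma 5 would show that they have no common root. Lemma 6 would then produce $(u,w)\in\mathcal N$ with $\gcd(u)=1$, contradicting (4).

Third, the full vectors $(u,w)$ are proportional as well. Take $(u,w),(u',w')\in\mathcal N$. At time $t_n$, the vector $w'u-wu'\in P_{3\delta}^D$ takes the same value as

$$(a_n^\top u')\,u-(a_n^\top u)\,u',$$

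which is zero because $u$ and $u'$ are proportional. Since $N>3\delta$, we conclude that $w'u=wu'$.

Now take a non-zero element of $\mathcal N$, and divide it by the greatest common divisor of its $D+1$ entries. Let $k$ be the degree of that divisor, and call the result $z_*$. The entries of $z_*$ are coprime, so every element of $\mathcal N$ equals $\chi z_*$ for some $\chi\in P_k$.

Conversely, $\chi z_*$ lies in $\mathcal N$ exactly when $\chi$ vanishes at each $t_n$ with $\psi_n(z_*)(t_n)\ne0$. Let $\pi$ be the product of the linear forms that vanish at these times. Then $\mathcal N=P_e\cdot\pi z_*$, with $e=k-\deg\pi$. Put $(u_0,w_0)=\pi z_*$. By (4), $\gcd(u_0)\nmid w_0$. This forces $u_0$ to have positive degree, so $e<\delta$ and (ii) holds.

It remains to recover the trajectory in case (ii). Let $(r_1,\ell_1)$ be any solution of (1). The true pair $(r,\frac12\|r\|^2)$ equals $(r_1+\phi u_0,\ \ell_1+\phi w_0)$ for some $\phi\in P_e$. Hence

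$$\alpha\phi^2+2\beta\phi+\gamma=0,\qquad \alpha=\|u_0\|^2\neq0,\quad\beta=r_1^\top u_0-w_0,\quad\gamma=\|r_1\|^2-2\ell_1 .$$

The discriminant $\beta^2-\alpha\gamma$ is the square of the form $\alpha\phi+\beta$, so its square root can be computed one coefficient at a time. This leaves two candidates,

$$\phi=\frac{-\beta\pm\sqrt{\beta^2-\alpha\gamma}}{\alpha}.$$

Any candidate that is a form yields a trajectory with the measured distances. By injectivity, it is the true one. ∎

For the polynomial model with distinct rational times and rational anchors, Theorem 2 decides injectivity in polynomial time. Compute a basis of $\mathcal N$, and accept if it is empty. Otherwise, accept exactly when the basis vectors are proportional and one of them has $u\neq0$ and $\gcd(u)\nmid w$. This test is correct because the description $\mathcal N=P_e\cdot\pi z_*$ used only proportionality.

### 4.1 Technical proofs

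*Proof of Lemma 4.* The condition is clearly necessary. Write $u=\gcd(u)\,\tilde u$ with $\tilde u\in P_k^D$. It suffices to show that $\tilde u^\top P_\delta^D=P_{\delta+k}$, which is clear if $k=0$.

For $k\geq1$, let $p_1$ be a non-zero entry of $\tilde u$. The entries have no common root, so some real linear combination $p_2$ of them vanishes at no root of $p_1$. The map $(v_1,v_2)\mapsto p_1v_1+p_2v_2$ on $P_\delta\times P_\delta$ then has kernel $P_{\delta-k}\cdot(p_2,-p_1)$. Its image has dimension

$$2(\delta+1)-(\delta-k+1)=\delta+k+1=\dim P_{\delta+k}. \qquad ∎$$

*Proof of Lemma 5.* We work in the complexification $\mathcal N_{\mathbb C}$, of dimension $\nu\geq1$. Let $l$ be the given linear form. It vanishes at no more than one of the times. We define a subspace $H\subset\mathcal N_{\mathbb C}$ of codimension at most one as follows.

- If $l$ vanishes at none of the times, $H$ is defined by the condition $l\mid w$.
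- If $l(t_n)=0$, then $w(t_n)=a_n^\top u(t_n)=0$ on $\mathcal N_{\mathbb C}$. So $l$ already divides $w$ and $\psi_n(z)$, and we define $H$ by the condition $l^2\mid\psi_n(z)$.

In both cases, for $z\in H$ the quotient $z/l$ is a vector of forms, and $\psi_n(z/l)(t_n)=0$ for every $n$. Choose a linear form $l'$ independent of $l$, and put $\theta=l'/l$. We have shown that $\theta H\subset\mathcal N_{\mathbb C}$.

Set $H_0=\mathcal N_{\mathbb C}$ and $H_{k+1}=\{z\in H_k:\theta^kz\in H\}$. By induction, every $z\in H_k$ satisfies $z,\theta z,\dots,\theta^kz\in\mathcal N_{\mathbb C}$, and $\dim H_k\ge\nu-k$. So there is a non-zero $z\in H_{\nu-1}$.

Since $\theta$ is not constant, the $\nu$ vectors $z,\theta z,\dots,\theta^{\nu-1}z$ are linearly independent. They span $\mathcal N_{\mathbb C}$, and they are all proportional to $z$. ∎

*Proof of Lemma 6.* Take a non-zero $u\in U$. The elements of $U$ proportional to $u$ form a proper subspace. So do the elements that vanish at any given root of $\gcd(u)$. Choose $u'\in U$ outside these finitely many subspaces, and let $\Delta$ be a non-zero $2\times2$ minor of $(u,u')$.

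If $u'+\lambda u$ vanishes at a point $\tau$, then $\Delta(\tau)=0$. At each of the finitely many roots $\tau$ of $\Delta$, the vectors $u(\tau)$ and $u'(\tau)$ are not both zero, so this happens for at most one $\lambda$. For every other real $\lambda$ we have $\gcd(u'+\lambda u)=1$. ∎

### 4.2 Application: Minimal Schedules

Theorem 2 identifies all designs with distinct times that attain the lower bound (5).

**Corollary 3** (Minimal designs). *A design with $N=(D+1)K$ distinct times is injective if and only if the equations (1) are independent and there exist non-zero $c\in\mathbb R^D$, $l\in P_1$ and $h\in P_K$ with $l\nmid h$ and*

$$l(t_n)\,c^\top a_n=h(t_n)\qquad\text{for all }n. \tag{6}$$

*Proof.* We have $\dim\mathcal N\ge(D+2)K-1-N=\delta$, with equality exactly when the equations are independent. An injective design is therefore in case (ii), with $e=\delta-1$ and independent equations. The entries of $u_0$ are linear forms with a non-constant common divisor, so $u_0=lc$. Taking $h=w_0$ gives (6).

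Conversely, (6) shows that $\mathcal N$ contains $P_{\delta-1}\cdot(lc,h)$. Independence shows that the two spaces are equal, so (ii) holds. ∎

In the polynomial model with $l=Y$, condition (6) says that one coordinate of the active anchor follows a polynomial of degree exactly $K$, one more than the device can follow. This recalls the rule from target motion analysis that an observer must out-manoeuvre its target [12]. Stationary anchors can imitate such a motion if they are polled at the right times.

**Corollary 4** (Explicit schedules). *Let $p_0,\dots,p_D\in\mathbb R^D$ be affinely independent anchors. Choose $c\in\mathbb R^D$ so that the numbers $\gamma_m=c^\top p_m$ are distinct and lie in $(-1,1)$. Measure the distance to $p_m$ at the $K$ solutions of*

$$T_K(t)=\gamma_m,\quad t\in(-1,1)\qquad\text{(polynomial model)},$$

$$\sin\tfrac{Kt}{2}=\gamma_m\cos\tfrac t2,\quad t\in(-\pi,\pi)\qquad\text{(bandlimited model)}.$$

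*Here $T_K$ is the Chebyshev polynomial, and in the first case $\mathcal I\supset(-1,1)$. These $(D+1)K$ times are distinct, and the design is injective.*

*Proof.* Put $l=Y$. Let $h\in P_K$ be the homogenization of $T_K$ in the first case, and $h=\operatorname{Im}(Y+iX)^K$ in the second. Then $l\nmid h$, where in the second case we use that $K$ is odd. Also, $h$ is coprime to $q$ in both cases.

The times for $p_m$ solve $h(t)=\gamma_ml(t)$. On the closed interval, $h$ takes the values $\pm1$ alternately at $K+1$ points, while $|\gamma_ml|<1$. So there are $K$ solutions, and they are all the roots of the form $h-\gamma_mql\in P_K$. Since $l>0$ on the open interval, different anchors receive different times.

Let $(u,w)\in\mathcal N$. For each $m$ there is $\phi_m\in P_{\delta-1}$ with

$$w-q\,p_m^\top u=(h-\gamma_mql)\,\phi_m .$$

Subtracting two of these identities shows that $q$ divides $h(\phi_m-\phi_0)$. Since $q$ is coprime to $h$ and has degree $\delta$, all the $\phi_m$ equal one form $\phi$.

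The same subtraction now gives $(p_m-p_0)^\top(u-\phi lc)=0$ for every $m$. Hence $u=\phi lc$, and then $w=\phi h$. Thus $\mathcal N=P_{\delta-1}\cdot(lc,h)$, and case (ii) of Theorem 2 holds. ∎

These schedules save $K-1$ measurements over random times. By Corollary 1, almost every perturbation of their times destroys injectivity. The ambiguities created by a small perturbation, however, involve only very large trajectories.

Indeed, let $B$ be a compact convex set of trajectories. For an injective design, the quantity

$$\min_{\|u\|=1,\ v\in B}\ \max_n\ \left|u(t_n)^\top(v(t_n)-a_n)\right|$$

is positive, and it depends continuously on the design. So all nearby designs still distinguish any two trajectories in $B$.

### 4.3 Simultaneous Measurements

The assumption of distinct times cannot be removed from the polynomial-time test, unless P = NP. Simultaneous measurements can isolate one coordinate of the trajectory and leave a scalar problem that encodes Subset Sum. The encoding is the one used for Reed–Solomon decoding [13, 14]. Related hardness results for recovering a polynomial from its absolute values appear in [15].

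**Proposition 1** (Repeated times). *Fix $D\ge2$ and consider the polynomial model on $\mathbb R$, with $K$ part of the input. If times may repeat, deciding whether an integer design is injective is coNP-hard, even when $N=(D+1)K$.*

*Proof.* Take distinct integers $s_0,\dots,s_{2K-1}$ and an integer $\sigma$, and put $\eta_n=s_n^{K+1}-\sigma s_n^K$. Let $e_1,\dots,e_D$ be the standard basis. At time $s_n$, measure the distance to $\eta_ne_1$. For $n<K$, also measure the distances to $\eta_ne_1+e_i$ for $i=2,\dots,D$. This makes $(D+1)K$ measurements.

If $v\pm u$ give the same distances, then $u_2,\dots,u_D$ vanish at $K$ times and hence identically. So the design fails to be injective exactly when there are polynomials $u_1\neq0$ and $v_1$, of degree less than $K$, with

$$u_1(s_n)\,(v_1(s_n)-\eta_n)=0\qquad\text{for all }n.$$

A non-zero $u_1$ can vanish at any $K-1$ of the times, and at no more. The condition is therefore that $t^{K+1}-\sigma t^K-v_1(t)$ has $K+1$ roots among the $s_n$, for some $v_1$. Equivalently, some $K+1$ of the $s_n$ sum to $\sigma$.

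Now take an instance of Subset Sum, with positive integers $x_1,\dots,x_m$ and a target $0\le y<R$, where $R=1+\sum_i x_i$. Put $K=m+1$. Let the $s_n$ be the numbers $3^iR$ and $3^iR+x_i$ for $1\le i\le m$, together with $3^{m+1}R$ and $3^{m+2}R$. Put

$$\sigma=y+R\sum_{i=1}^{m+2}3^i .$$

By uniqueness of ternary expansions, a subset summing to $\sigma$ contains exactly one number for each exponent $i$, so it has $K+1$ elements. Such a subset exists exactly when some of the $x_i$ sum to $y$. All the numbers in the design have polynomial bit length. ∎

## Contributions

The model, its linearization and the sufficient conditions quoted in Section 3.2 are from [1, 2]. The polarization argument and the lower bound $(D+1)K$ are from the affine phase retrieval literature [3, 4]. To our knowledge, the formula $Q-\rho$, the necessity statement in Corollary 1, Theorem 2 and the minimal asynchronous schedules are new.

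All results concern exact data and the recovery of every trajectory. When $\rho<Q$, Theorem 1(e) shows that the threshold $DK+\rho$ is sharp over designs. We have not shown that it is sharp for each fixed list of anchors.
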